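\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\tg}{\widetilde{\boldsymbol{\gamma}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Oracle Property for Sparse Estimation\\
via Approximated Information Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
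\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle property of the
MIC (Minimum approximated Information Criterion) estimator of Su, Fan,
Levine, Nunn and Tsai. The proof starts from the observation that the
MIC penalty is the ratio $\beta/\gamma$ of a coefficient to its
reparameterized version. This ratio yields a sparse and asymptotically
efficient local minimizer without differentiating the penalty, without
any general theorem on penalized likelihood, and without any condition
on the sharpness parameter $a_n$. One further inequality extends the
conclusion to every $\sqrt n$-consistent local minimizer when
$a_n=O(n)$ and $a_n\ln^3(n)/n\to\infty$. An example shows that the last
condition cannot be weakened.
\end{abstract}

\noindent\textbf{Key Words}: BIC; Generalized linear models; Oracle
property; Sparse estimation; Variable selection

\section{Introduction}

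Consider independent observations $(\mathbf{X}_i,Y_i)$, $i=1,\ldots,n$,
with common density $f(\mathbf{X},Y;\bb_0)$, as in a generalized linear
model (GLM). The dimension $p$ of $\bb_0$ is fixed, and an unknown
subset of its entries vanish. Write
$l_i(\bb)=\log f(\mathbf{X}_i,Y_i;\bb)$ and $L(\bb)=\sum_i l_i(\bb)$.
An estimator has the oracle property \citep{FanLi} if it finds the zero
entries with probability tending to one and estimates the others as
efficiently as if the zeros were known.

Selection by BIC \citep{Schwarz} minimizes $-2L(\bb)+\ln(n)\|\bb\|_0$,
which is a discrete problem. MIC makes it smooth by replacing the count
$\|\bb\|_0$ with a sum of hyperbolic tangents, and recovers exact zeros
through a change of parameters. The method is due to \citet{Su2015} for
linear regression, to \citet{SuCox} for the Cox model, and to
\citet{SuGLM} for GLM. A different smoothing of BIC is studied by
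\citet{ONeillBurke} and \citet{McInerney}.

The main theorem of \citet{SuGLM}, their Theorem 3.1, states that the
MIC objective has a $\sqrt n$-consistent local minimizer with the
oracle property. (We refer throughout to the 2016 arXiv version.) Their
proof, the only one we know of, has three parts. For consistency, the
implicitly defined penalty is differentiated twice, both derivatives
are estimated, and Theorem 1 of \citet{FanLi} is applied. For sparsity,
the first derivative is examined in three regimes near the origin. For
normality, the reader is referred to the proof of Theorem 2 of
\citet{FanLi}.

In this article, we prove the theorem directly. The argument is simpler
in three respects. First, the analysis of the penalty reduces to the
one-line inequality (\ref{lip}), which involves no derivatives and no
exponentials. Secondly, consistency and normality both come from a
single inequality for the score, (\ref{vi}), so the results of Fan and
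Li are not needed. Thirdly, the estimator is sparse by construction,
and its local minimality follows by factoring one expression, with no
rates to compare. The assumption on $a_n$ then disappears from the
theorem. It is needed only for the stronger assertion that \emph{all}
$\sqrt n$-consistent local minimizers are sparse, which we also prove.

The general devices we use are known. Linearizing the score is the
classical method of \citet{Cramer}. Minimizing over the true support
and then checking the other directions is the strategy of
\citet{FanLv}, among others, and \citet{ChenLuPong} use an infinite
slope at zero to pass from a support to the whole space.
\citet{LohWainwright} bound the error of a local minimizer by testing
its optimality in the direction of the truth. Excluding small nonzero
coordinates through the first-order condition goes back to
\citet{FanLi}; see \citet{UmezuNinomiya} for bridge penalties. Our
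contribution is to show that the reparameterization alone supplies what
the existence proof needs, and to find the exact lower threshold on
$a_n$ for the stronger assertion.

Section \ref{sec-mic} describes the criterion and its penalty. Section
\ref{sec-asy} states the results, Section \ref{sec-ex} gives the
example, and Section \ref{sec-dis} concludes. The proofs are in the
Appendix.

\section{The Approximated BIC}
\label{sec-mic}

For $n\ge2$ and a constant $a_n>0$, the MIC objective is
\begin{equation}
Q_n(\bb)=-\frac{2}{n}L(\bb)+\frac{\ln(n)}{n}\sum_{j=1}^p w(\gamma_j),
\qquad \beta_j=\gamma_j\,w(\gamma_j),
\qquad w(\gamma)=\tanh(a_n\gamma^2).
\label{Q}
\end{equation}

\subsection{Unit Dent Functions}
\label{sec-dent}

The function $w$ is what \citet{SuGLM} call a unit dent function. To
prove their theorem we use only these properties: $w$ maps $\mathbb R$
into $[0,1]$, is even and continuous, is nondecreasing on $[0,\infty)$,
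and vanishes exactly at $0$. They make $\gamma\mapsto\gamma w(\gamma)$
an odd, increasing homeomorphism of $\mathbb R$. Its inverse
$\gamma(\cdot)$ satisfies $|\gamma(\beta)|\ge|\beta|$, because $w\le1$.

\subsection{Reparameterization}

As a function of $\beta$, the penalty $\rho(\beta)=w\{\gamma(\beta)\}$
is even, continuous, and nondecreasing in $|\beta|$. The relation
$\beta=\gamma w(\gamma)$ says that $\rho(\beta)=\beta/\gamma(\beta)$
for $\beta\ne0$. Hence, for $0<s<t$,
\begin{equation}
0\;\le\;\rho(t)-\rho(s)\;=\;\frac{t}{\gamma(t)}-\frac{s}{\gamma(s)}
\;\le\;\frac{t-s}{\gamma(t)}\;\le\;\frac{t-s}{t}.
\label{lip}
\end{equation}
Thus $\rho$ is Lipschitz with constant $1/\delta$ on
$\{|\beta|\ge\delta\}$, whatever the value of $a_n$. Bounds of this kind
are familiar for the quasiconcave functions of interpolation theory
\citep{BennettSharpley}.

\section{Asymptotic Properties}
\label{sec-asy}

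We first state the oracle property of $\tb$, and then derive from it
the limit theorem for the reparameterized estimator $\tg$.

\subsection{Oracle Properties of the MIC Estimator}

Order the coordinates so that $\beta_{0j}\ne0$ exactly for $j\le q$.
For any vector, the subscripts $(1)$ and $(0)$ select the first $q$ and
the last $p-q$ entries. We assume conditions (A)--(C) of \citet{FanLi},
of which we use the following parts.
\begin{enumerate}
\item[(A)] $E\{\nabla l_1(\bb_0)\}=\bzero$ and
$\mathrm{Var}\{\nabla l_1(\bb_0)\}=-E\{\nabla^2 l_1(\bb_0)\}=\bI$.
\item[(B)] The Fisher information $\bI$ is finite and positive definite.
\item[(C)] On an open neighborhood of $\bb_0$, the third partial
derivatives of $l_1$ exist almost surely and are bounded in absolute
value by an integrable function of $(\mathbf{X}_1,Y_1)$.
\end{enumerate}
Let $\bI_1$ be the leading $q\times q$ block of $\bI$. As usual, an
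estimator is called a local minimizer if it is one with probability
tending to one.

\begin{thm}
\label{thm-main}
Assume (A)--(C), and let $a_n$ be any positive sequence.
\begin{enumerate}
\item[(i)] ($\sqrt n$-Consistency) $Q_n$ has a local minimizer $\tb$
with $\|\tb-\bb_0\|=O_p(n^{-1/2})$.
\item[(ii)] (Sparsity and Asymptotic Normality) This minimizer can be
chosen so that
\[
P(\tb_{(0)}=\bzero)\to1
\qquad\text{and}\qquad
\sqrt n\,(\tb_{(1)}-\bb_{0(1)})\dto N(\bzero,\bI_1^{-1}).
\]
\item[(iii)] (All Consistent Minimizers) Both limits in (ii) hold for
every $\sqrt n$-consistent local minimizer of $Q_n$, provided that
\begin{equation}
a_n=O(n)\qquad\text{and}\qquad
\kappa_n:=(a_n/n)^{1/3}\ln(n)\to\infty .
\label{rate}
\end{equation}
\end{enumerate}
\end{thm}

Parts (i) and (ii) are Theorem 3.1 of \citet{SuGLM}, without their
assumption $a_n=O(n)$. Their sparsity argument takes $a_n$ to be of
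exact order $n$, and it addresses an arbitrary $\sqrt n$-consistent
local minimizer. Part (iii) covers this stronger reading, since
(\ref{rate}) holds whenever $a_n\asymp n$. Section \ref{sec-ex} shows
that the stronger reading is false under the upper bound $a_n=O(n)$
alone.

\subsection{The Reparameterized Estimator}

Let $\bg_0$ and $\tg$ correspond to $\bb_0$ and to a local minimizer
$\tb$, and put $D(\gamma)=w(\gamma)+\gamma\dot w(\gamma)$, where the dot
denotes a derivative. The reparameterization is a homeomorphism, so
$\tg$ is a local minimizer of (\ref{Q}) as a function of $\bg$. If
$\tb$ lies in the neighborhood in (C), it follows that
\begin{equation}
\ln(n)\,\dot w(\tilde\gamma_j)=2\,\partial_jL(\tb)\,D(\tilde\gamma_j),
\qquad j=1,\ldots,p.
\label{foc}
\end{equation}
Theorem 3.2 of \citet{SuGLM} has a bias term built from the ratios
$\ln(n)\dot w(\tilde\gamma_j)/\{2D(\tilde\gamma_j)\}$. By (\ref{foc}),
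such a ratio equals $\partial_jL(\tb)$ when $\tilde\gamma_j\neq0$. When
$\tilde\gamma_j=0$ it has the form $0/0$, and we again give it the value
$\partial_jL(\tb)$, as their proof implicitly does. The bias term is
then $\mathbf b_n=\{-\nabla^2L(\bb_0)\}^{-1}\nabla L(\tb)$, and their
second theorem follows from the first.

\begin{cor}
\label{cor-gamma}
Assume (A)--(C) and $a_n\to\infty$. Let $\tb$ be a local minimizer
satisfying Theorem \ref{thm-main}(ii), and let
$\bD=\mathrm{diag}\{D(\gamma_{0j})\}$. Then
\[
\sqrt n\,\{\bD(\tg-\bg_0)+\mathbf b_n\}\dto N(\bzero,\bI^{-1}).
\]
Moreover, $D(\gamma_{0j})\to I\{\beta_{0j}\ne0\}$, $\mathbf b_n=o_p(1)$,
and $\|\bg_0-\bb_0\|=O\{\exp(-2a_n\min_{j\le q}\gamma_{0j}^2)\}$.
\end{cor}

The term $\mathbf b_n$ cannot be dropped from this limit when $q<p$,
since $\tg_{(0)}=\bzero$ with probability tending to one.

\section{An Example}
\label{sec-ex}

The condition $\kappa_n\to\infty$ is necessary already in Gaussian
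linear regression. Take $p=1$ and $Y=X\beta_0+\varepsilon$, where
$\beta_0=0$, $X$ is a random sign, and $\varepsilon\sim N(0,1)$ is
independent of $X$. The maximum likelihood estimator is
$\hat\beta=Z/\sqrt n$ with $Z\sim N(0,1)$, and up to an additive
constant
\[
nQ_n(\beta)=n(\beta-\hat\beta)^2+\ln(n)\,\rho(\beta).
\]
Let $\tilde\beta$ be a global minimizer. Comparison with $\beta=0$ gives
$|\tilde\beta-\hat\beta|\le|\hat\beta|$, so $\tilde\beta$ is
$\sqrt n$-consistent. From $w\le a_n\gamma^2$ we get
$\rho(\beta)^3\le a_n\gamma^2w^2=a_n\beta^2$, and therefore
\[
n\{Q_n(\hat\beta)-Q_n(0)\}\le\kappa_n|Z|^{2/3}-Z^2 .
\]
It follows that $P(\tilde\beta\ne0)\ge P(|Z|>\kappa_n^{3/4})$, which
tends to zero only if $\kappa_n\to\infty$. For a fixed value of $a_n$,
it tends to one.

\section{Discussion}
\label{sec-dis}

The proof of Theorem \ref{thm-main}(i)--(ii) applies unchanged to any
function $w$, possibly depending on $n$, with the properties listed in
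Section \ref{sec-dent}. It also allows any positive multiplier of order
$o(\sqrt n)$ in place of $\ln(n)$, including the value $2$ of AIC. The
existence of an oracle local minimizer is thus a consequence of the
reparameterization, and gives no guidance on the choice of $a_n$ or of
the criterion.

These choices matter in part (iii). Near zero,
$\rho(\beta)\sim a_n^{1/3}|\beta|^{2/3}$, so MIC acts there as a bridge
penalty with exponent $2/3$ and weight $a_n^{1/3}\ln(n)$. The quantity
$\kappa_n$ is this weight divided by $n^{1/3}$, the critical order found
for that exponent by \citet{KnightFu}. We do not claim that the upper
bound $a_n=O(n)$ in (\ref{rate}) is necessary.

\appendix
\bigskip
\begin{center}
{\Large APPENDIX: PROOFS}
\end{center}

\section{Proof of Theorem \ref{thm-main}}

By (C), on a small open ball around $\bb_0$ the Hessians $\nabla^2l_i$
are Lipschitz, with i.i.d.\ constants of finite mean $m$. For $\bb$ in
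this ball,
\begin{equation}
n^{-1/2}\,\nabla L(\bb)=\bZ_n-\bH_n(\bb)\,\sqrt n\,(\bb-\bb_0),
\label{score}
\end{equation}
where $\bZ_n=n^{-1/2}\nabla L(\bb_0)$ and $\bH_n(\bb)$ is the average of
$-\nabla^2L/n$ over the segment from $\bb_0$ to $\bb$. By (A), the
central limit theorem and the law of large numbers,
\begin{equation}
\bZ_n\dto N(\bzero,\bI),
\qquad
\|\bH_n(\bb)-\bI\|\le m\|\bb-\bb_0\|+o_p(1)
\quad\text{uniformly on the ball.}
\label{lln}
\end{equation}
Let $2c>0$ be the smallest eigenvalue of $\bI$. Inside the open ball,
fix a closed ball $B$ with center $\bb_0$ and radius $\delta>0$ so small
that $m\delta<c$ and $|\beta_{0j}|\ge2\delta$ for $j\le q$. With
probability tending to one, all eigenvalues of $\bH_n(\bb)$ are at least
$c$ for every $\bb\in B$. Put
\[
K=\{\bb\in B:\ \bb_{(0)}=\bzero\}.
\]
Below we omit events whose probability tends to zero.

\medskip
\noindent\emph{Step 1: Every local minimizer $\tb$ of $Q_n$ restricted
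to $K$ is $\sqrt n$-consistent and satisfies (ii).}

On $K$ we have $|\beta_j|\ge\delta$ for $j\le q$. By (\ref{lip}),
$\sum_j\rho(\beta_j)$ is therefore Lipschitz on $K$ with constant
$\sqrt q/\delta$. Let $\bv$ be any vector with $\tb+t\bv\in K$ for small
$t>0$. For small $t$, local minimality gives
\[
2\{L(\tb+t\bv)-L(\tb)\}\le \ln(n)\,(\sqrt q/\delta)\,t\|\bv\|.
\]
Divide by $2t\sqrt n$, let $t\downarrow0$, and apply (\ref{score}). With
$\bu=\sqrt n(\tb-\bb_0)$, the result is
\begin{equation}
\bv^T\{\bZ_n-\bH_n(\tb)\,\bu\}\le\epsilon_n\|\bv\|,
\qquad
\epsilon_n=\frac{\sqrt q\,\ln(n)}{2\delta\sqrt n}\to0 .
\label{vi}
\end{equation}
Since $K$ is convex and contains $\bb_0$, we may take $\bv=-\bu$. This
gives $c\|\bu\|\le\|\bZ_n\|+\epsilon_n$, so $\bu=O_p(1)$.

Consequently $\tb$ is interior to $B$, and (\ref{vi}) holds for every
$\bv$ with $\bv_{(0)}=\bzero$. The first $q$ entries of
$\bZ_n-\bH_n(\tb)\bu$ are thus $o_p(1)$. As $\bu_{(0)}=\bzero$ and
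$\bH_n(\tb)=\bI+o_p(1)$ by (\ref{lln}), we obtain
\[
\bu_{(1)}=\bI_1^{-1}\bZ_{n(1)}+o_p(1)\dto N(\bzero,\bI_1^{-1}).
\]

\medskip
\noindent\emph{Step 2: Proof of (i) and (ii).}

Let $\tb$ minimize $Q_n$ over $K$. (A function that is measurable in the
data and continuous on a compact Euclidean set has a measurable
minimizer; see \citealp[Lemma 2]{Jennrich}.) By Step 1, it remains only
to show that $\tb$ is a local minimizer in $\mathbb R^p$. Let
$\Lambda=\max_B\|\nabla L\|<\infty$. For $\bb\in B$, setting $\bb_{(0)}$
to zero gives a point $\bb^\circ\in K$, so
\begin{align*}
n\{Q_n(\bb)-Q_n(\tb)\}
&\ge n\{Q_n(\bb)-Q_n(\bb^\circ)\}\\
&\ge\sum_{j>q}\{\ln(n)\,w(\gamma_j)-2\Lambda|\beta_j|\}
=\sum_{j>q}w(\gamma_j)\,\{\ln(n)-2\Lambda|\gamma_j|\}.
\end{align*}
Fix $n$ and the data. As $\bb\to\tb$, we have $\gamma_j\to0$ for every
$j>q$, so the last sum is nonnegative near $\tb$. Since $\tb$ is
interior to $B$, this proves (i) and (ii).

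\medskip
\noindent\emph{Step 3: Proof of (iii).}

Let $\tb$ be any $\sqrt n$-consistent local minimizer of $Q_n$. It
suffices to show that $\tb_{(0)}=\bzero$, for then $\tb\in K$ and Step 1
applies. By (\ref{score}) and (\ref{lln}), $\nabla L(\tb)=O_p(\sqrt n)$.
Fix $j>q$, and write $\gamma=\tilde\gamma_j$ and $\tau=a_n\gamma^2$.
Since $a_n=O(n)$, we have $\tau\tanh^2\tau=a_n\tilde\beta_j^2=O_p(1)$,
and hence $\tau=O_p(1)$. The inequality $\tau\le\sinh\tau$ now gives
\[
a_n|\gamma|^3\le|\gamma|\sinh\tau=|\tilde\beta_j|\cosh\tau
=O_p(n^{-1/2}),
\qquad\text{so}\qquad
\gamma=O_p(a_n^{-1/3}n^{-1/6}).
\]
If $\gamma\ne0$, divide (\ref{foc}) by
$\dot w(\gamma)=2a_n\gamma/\cosh^2\tau$ and use $w(\gamma)\le\tau$ to
get
\[
\ln(n)=2\,\partial_jL(\tb)
\Big\{\gamma+\frac{w(\gamma)}{\dot w(\gamma)}\Big\}
\le|\partial_jL(\tb)|\,|\gamma|\,(2+\cosh^2\tau).
\]
The right side is $O_p\{(n/a_n)^{1/3}\}$, which is $o_p\{\ln(n)\}$ by
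(\ref{rate}). Hence $P(\tilde\beta_j\ne0)\to0$. \hfill$\square$

\section{Proof of Corollary \ref{cor-gamma}}

With $\tau=a_n\gamma^2$, we have $D(\gamma)=\tanh\tau+2\tau/\cosh^2\tau$.
Thus $D(0)=0$, and $D(\gamma)\to1$ uniformly on $\{|\gamma|\ge\delta\}$.
This gives the limit of $D(\gamma_{0j})$. The bound on $\bg_0-\bb_0$
follows, as in \citet{SuGLM}, from
$\gamma_{0j}-\beta_{0j}=2\beta_{0j}/\{\exp(2a_n\gamma_{0j}^2)-1\}$ for
$j\le q$.

Let $\bu=\sqrt n(\tb-\bb_0)=O_p(1)$. We may assume that $\tb\in K$. For
$j\le q$, the mean value theorem gives
$u_j=\sqrt n\,D(\xi_j)(\tilde\gamma_j-\gamma_{0j})$ with
$|\xi_j|\ge\delta$. For $j>q$, both $u_j$ and
$\tilde\gamma_j-\gamma_{0j}$ vanish. Hence
\[
\sqrt n\,\bD(\tg-\bg_0)=\bu+o_p(1).
\]
By (\ref{score}) and (\ref{lln}),
\[
\sqrt n\,\mathbf b_n=\bH_n(\bb_0)^{-1}\{\bZ_n-\bH_n(\tb)\,\bu\}
=\bI^{-1}\bZ_n-\bu+o_p(1).
\]
In particular $\mathbf b_n=o_p(1)$. Adding the last two displays gives
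the normal limit. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bennett and Sharpley(1988)]{BennettSharpley}
Bennett, C. and Sharpley, R. (1988). \emph{Interpolation of Operators}.
Academic Press.

\bibitem[Chen et al.(2016)]{ChenLuPong}
Chen, X., Lu, Z., and Pong, T.~K. (2016). Penalty methods for a class of
non-Lipschitz optimization problems. \emph{SIAM Journal on
Optimization}, 26, 1465--1492.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}.
Princeton University Press.

\bibitem[Fan and Li(2001)]{FanLi}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American
Statistical Association}, 96, 1348--1360.

\bibitem[Fan and Lv(2011)]{FanLv}
Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with
NP-dimensionality. \emph{IEEE Transactions on Information Theory}, 57,
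5467--5484.

\bibitem[Jennrich(1969)]{Jennrich}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least
squares estimators. \emph{Annals of Mathematical Statistics}, 40,
633--643.

\bibitem[Knight and Fu(2000)]{KnightFu}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators.
\emph{Annals of Statistics}, 28, 1356--1378.

\bibitem[Loh and Wainwright(2015)]{LohWainwright}
Loh, P.-L. and Wainwright, M.~J. (2015). Regularized M-estimators with
nonconvexity: statistical and algorithmic theory for local optima.
\emph{Journal of Machine Learning Research}, 16, 559--616.

\bibitem[McInerney(2026)]{McInerney}
McInerney, A. (2026). Smooth information criterion for variable
selection in generalised linear models. arXiv:2609.30174.

\bibitem[O'Neill and Burke(2023)]{ONeillBurke}
O'Neill, M. and Burke, K. (2023). Variable selection using a smooth
information criterion for distributional regression models.
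\emph{Statistics and Computing}, 33, 71.

\bibitem[Schwarz(1978)]{Schwarz}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of
Statistics}, 6, 461--464.

\bibitem[Su(2015)]{Su2015}
Su, X. (2015). Variable selection via subtle uprooting. \emph{Journal of
Computational and Graphical Statistics}, 24, 1092--1113.

\bibitem[Su et al.(2018)]{SuGLM}
Su, X., Fan, J., Levine, R.~A., Nunn, M.~E., and Tsai, C.-L. (2018).
Sparse estimation of generalized linear models (GLM) via approximated
information criteria. \emph{Statistica Sinica}, 28, 1561--1581.
Preprint arXiv:1607.05169 (2016).

\bibitem[Su et al.(2016)]{SuCox}
Su, X., Wijayasinghe, C.~S., Fan, J., and Zhang, Y. (2016). Sparse
estimation of Cox proportional hazards models via approximated
information criteria. \emph{Biometrics}, 72, 751--759.

\bibitem[Umezu and Ninomiya(2016)]{UmezuNinomiya}
Umezu, Y. and Ninomiya, Y. (2016). On the consistency of the bias
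correction term of the AIC for the non-concave penalized likelihood
method. arXiv:1603.07843.

\end{thebibliography}

\end{document}
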